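\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title[Hidden Markov structure in DPPs]{Hidden Markov structure of well-conditioned finite-range determinantal point processes on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If a set $C$ separates the graph induced by the kernel of an $L$-ensemble, the two sides are independent when $C$ contains no points, but in general not otherwise. We ask whether a hidden variable with boundedly many values at each vertex can restore the full Markov property. For real symmetric kernels of finite range whose spectrum is bounded away from $0$ and $\infty$, we show that it can, on planar graphs of subexponential growth and on cubes of $\Z^d$ for every $d$. The process is exactly a marginal of a nearest-neighbor Markov random field whose number of states and interactions are bounded independently of the size of the graph. On planar graphs of at most quadratic growth the spectral condition is also necessary for such a representation. Without it, the number of hidden states is unbounded already for pentadiagonal kernels.
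\end{abstract}
\maketitle

The kernel $L$ of a determinantal point process (DPP) $\bY$ induces a graph $G_L$, whose edges are the non-zero off-diagonal entries of $L$. Tadi\'c \cite{tadic} proved that if $C$ separates $A$ and $B$ in this graph, then $\bY\cap A$ and $\bY\cap B$ are independent given $\bY\cap C=\emptyset$. Sadeghi and Rinaldo \cite{SR} developed such context-specific Markov properties further.

The restriction to one context is needed, because an occupied separator passes information between the two sides. So a DPP is usually not a Markov random field on $G_L$. In the theory of graphical models, dependence that survives conditioning is commonly explained by unobserved variables. This suggests the following question.
\begin{itemize}
\item {\it Does a sparse DPP become a Markov random field on its graph if we add to each vertex a hidden variable, whose number of values does not depend on the size of the graph?}
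\end{itemize}

We want the law to be reproduced exactly. The expansion of a determinant has terms of both signs, and the sign of a term depends on its number of cycles, which cannot be counted locally. A Markov random field allows only non-negative local weights. Nevertheless, for real symmetric kernels of bounded range we obtain the following:
\begin{itemize}
\item if $\delta I\preceq L\preceq\delta^{-1}I$, the answer is yes on planar graphs of subexponential growth (Theorem \ref{thm:planar}) and on cubes of $\Z^d$ for every $d$ (Theorem \ref{thm:cube}), and the interactions of the hidden field are bounded as well;
\item on planar graphs of at most quadratic growth, a representation with boundedly many states and bounded interactions exists if and only if such a spectral bound holds (Proposition \ref{prop:char});
\item without a spectral bound, no fixed number of states suffices for pentadiagonal kernels, whatever the interactions (Proposition \ref{prop:lower}).
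\end{itemize}
The two theorems also hold when it is the marginal kernel $K$ that has bounded range, provided $\delta I\preceq K\preceq(1-\delta)I$.

\section{Introduction to the model}

Throughout, $V$ is a finite set and kernels are real symmetric matrices indexed by $V$. We write $M_S$ for the principal submatrix of $M$ on $S$. A random subset $\bY$ of $V$ is a \textbf{DPP with marginal kernel} $K$ if $\Pr(S\subset\bY)=\det K_S$ for all $S$. It is the \textbf{$L$-ensemble} with kernel $L$ if $\Pr(\bY=S)\propto\det L_S$. The symbol $\propto$ always hides a constant that does not depend on $S$. Every $L$-ensemble is a DPP, and for every DPP
\begin{equation}\label{eq:K}
\Pr(\bY=S)=|\det(K-\mathbf 1_{V\setminus S})|,
\end{equation}
where $\mathbf 1_T$ is the diagonal matrix with the indicator of $T$ on the diagonal (see \cite{KT}). We write $Y_v$ for the indicator of $v\in\bY$, and $\bY_A=\bY\cap A$.

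Let $G$ be a graph on $V$, with graph distance $\dist$ and closed balls $\cB(v,r)$. A family $(X_v)_{v\in V}$ has the \textbf{global Markov property} on $G$ if $X_A\perp X_B\mid X_C$ for all disjoint $A,B,C$ such that $C$ separates $A$ and $B$.

\medskip
\noindent\emph{Remark.} The family $(Y_v)$ can fail to have this property on $G_L$ even for three points. Take
$$L=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.$$
The sets $\{2\},\{1,2\},\{2,3\},\{1,2,3\}$ have weights $2,3,3,4$. Since $2\cdot4\ne3\cdot3$, the variables $Y_1$ and $Y_3$ are dependent given $Y_2=1$.

\begin{defi}
\begin{enumerate}[(a)]
\item The process $\bY$ \textbf{has $q$ hidden states} on $G$ if there are random variables $H_v\in\{1,\dots,q\}$, defined jointly with $\bY$, such that $X_v=(Y_v,H_v)$ has the global Markov property on $G$.
\item It is a \textbf{$(q,\beta)$-hidden Markov field} on $G$ if the $H_v$ can be chosen so that
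\begin{equation}\label{eq:mrf}
\Pr(X=x)=\mathrm{const}\cdot\prod_{v\in V}\psi_v(x_v)\prod_{uv\text{ edge of }G}\psi_{uv}(x_u,x_v),
\end{equation}
where all the functions $\psi$ take values in $[\beta^{-1},\beta]$.
\end{enumerate}
\end{defi}

A factorization \eqref{eq:mrf} with non-negative functions implies the global Markov property \cite[Proposition 3.8]{lauritzen}, so (b) implies (a).

A matrix $M$ has \textbf{range} $\rho$ on $G$ if $M_{uv}=0$ whenever $\dist(u,v)>\rho$. In particular, $L$ has range $1$ on $G_L$.

\begin{defi}
Let $\rho\ge1$ be an integer and $0<\delta<1$. A DPP is \textbf{$(\rho,\delta)$-regular} on $G$ if one of the following holds:
\begin{enumerate}[(a)]
\item it is an $L$-ensemble, $L$ has range $\rho$, and $\delta I\preceq L\preceq\delta^{-1}I$;
\item its marginal kernel $K$ has range $\rho$, and $\delta I\preceq K\preceq(1-\delta)I$.
\end{enumerate}
\end{defi}

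\section{From determinants to positive weights}

The three lemmas of this section hold on every graph.

\subsection{Local representations}

We first show that interactions of bounded range are as good as nearest-neighbor ones. A \textbf{spin} is a variable with values $\pm1$. A \textbf{local representation} of $\bY$ with constant $\ell$ is a formula
$$\Pr(\bY=S)\propto\sum_z\prod_f f(S,z),$$
where $z$ is a finite family of spins, each spin and each factor $f$ is located at a vertex, and
\begin{itemize}
\item each vertex carries at most $\ell$ spins and at most $\ell$ factors;
\item each factor takes values in $[\ell^{-1},\ell]$;
\item a factor at $v$ depends only on $S\cap\cB(v,\ell)$ and the spins in $\cB(v,\ell)$.
\end{itemize}

\begin{lema}\label{lem:local}
If $\bY$ has a local representation with constant $\ell$, then it is a $(q,\beta)$-hidden Markov field on $G$, where $q$ and $\beta$ depend only on $\ell$ and the maximum degree of $G$.
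\end{lema}
\begin{proof}
In this proof all bounds depend only on $\ell$ and the maximum degree. Encode $S$ by additional spins $y_v$, located at $v$. Let $f_v$ be the product of the factors at $v$. It is a multilinear polynomial with bounded coefficients in boundedly many spins, and its values are bounded away from $0$.

For each $v$ and each argument $z_0$ of $f_v$ located at a vertex $u\ne v$, choose a shortest path $u=u_0,\dots,u_k=v$. For $1\le j\le k$ put a new spin $z_j$ at $u_j$, and give the edge $u_{j-1}u_j$ the weight $(1+tz_{j-1}z_j)/2$, where $0<t<1$. These weights are the transition probabilities of a Markov chain with $\mathbb E[z_k\mid z_0]=t^kz_0$. In the polynomial $f_v$, replace $z_0$ by $t^{-k}z_k$. Doing this for all such arguments gives a function $\tilde f_v$ of the spins at $v$. By multilinearity, summing $\prod_v\tilde f_v$ against the edge weights over all new spins gives back $\prod_vf_v$.

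The coefficients of $\tilde f_v$ differ from those of $f_v$ by $O(1-t)$ as $t\uparrow1$. So we can fix $t<1$ for which all $\tilde f_v$ are bounded away from $0$ and $\infty$. Every vertex and every edge lies on boundedly many of the chosen paths. Let $H_v$ list the spins at $v$ other than $y_v$, padded with unused spins to a common length. This gives \eqref{eq:mrf}.
\end{proof}

\subsection{Reduction to a matrix near the identity}

The next lemma uses the sparse approximate inverse Cholesky factor of \cite{vecchia} and \cite{KY}, with a decay estimate in the manner of \cite{DMS}. We keep the error of the approximation as a determinant.

\begin{lema}\label{lem:chol}
There are $C_1>0$ and $0<\kappa<1$, depending only on $\rho$ and $\delta$, with the following property. Let $\bY$ be $(\rho,\delta)$-regular on $G$, let $R\ge\rho$ be an integer, and put $r=2R+\rho$. Then
\begin{equation}\label{eq:chol}
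\Pr(\bY=S)\propto|\det(I+E(S))|\prod_{v\in V}h_v(S),
\end{equation}
where
\begin{enumerate}[(a)]
\item $h_v(S)\in[\delta,2\delta^{-3}]$ depends only on $S\cap\cB(v,R)$;
\item $E_{uv}(S)$ depends only on $S\cap(\cB(u,R)\cup\cB(v,R))$;
\item $|E_{uv}(S)|\le C_1\kappa^R$, and $E_{uv}(S)=0$ unless $0<\dist(u,v)\le r$.
\end{enumerate}
\end{lema}
\begin{proof}
Let $M=L_S\oplus I_{V\setminus S}$ in case (a) of the definition of regularity, and $M=K-\mathbf 1_{V\setminus S}$ in case (b). Then $\Pr(\bY=S)\propto|\det M|$, using \eqref{eq:K} in the second case. The matrix $M$ is symmetric of range $\rho$, and $M_{uv}$ depends only on $S\cap\{u,v\}$. Every principal submatrix of $M$ has its singular values in $[\delta,\delta^{-1}]$. In the second case this holds because $M$ differs from a diagonal matrix with entries $\pm\frac12$ by $K-\frac12I$, which has norm at most $\frac12-\delta$.

Order $V$ linearly. Let $T=\{u\in\cB(v,R):u\le v\}$ and $T'=T\setminus\{v\}$, and let $g_v$ be the column $v$ of $M_T^{-1}$, extended by zero to $V$. Then $\|g_v\|\le\delta^{-1}$ and
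$$1/g_v(v)=M_{vv}-M_{vT'}M_{T'}^{-1}M_{T'v}.$$
Hence $h_v=1/|g_v(v)|$ satisfies (a).

In the series
$$M_T^{-1}=\sum_{k\ge0}\delta^2M_T(I-\delta^2M_T^2)^k,$$
the term with index $k$ has range $(2k+1)\rho$ and norm at most $(1-\delta^4)^k$. Let $g_v'$ be the restriction of $g_v$ to the complement of $\cB(v,R-\rho)$. It follows that $\|g_v'\|\le C\kappa^R$, where $\kappa=(1-\delta^4)^{1/(2\rho)}$ and $C=C(\delta)$.

Put $N_{uv}=g_u^TMg_v$. We have $(Mg_v)(v)=1$, $(Mg_v)(w)=0$ for $w\in T'$, and $(Mg_v)(w)=(Mg_v')(w)$ for $w\notin\cB(v,R)$. Thus $N_{vv}=g_v(v)$. If $u<v$, then $g_u$ is supported on vertices smaller than $v$, and so
$$|N_{uv}|\le\|g_u\|\,\|Mg_v'\|\le C\delta^{-2}\kappa^R.$$
By symmetry the same holds for $u>v$. Also $N_{uv}=0$ if $\dist(u,v)>r$. Therefore $E_{uv}=N_{uv}/N_{uu}$ for $u\ne v$, and $E_{uu}=0$, satisfy (b) and (c).

Finally, the matrix with columns $g_v$ is triangular, so
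$$\det M\prod_vg_v(v)^2=\det N=\det(I+E)\prod_vg_v(v).$$
This gives \eqref{eq:chol}.
\end{proof}

An \textbf{arc} is an ordered pair $a=(u,v)$ with $0<\dist(u,v)\le r$, and $\cA$ is the set of arcs. A set $F\subset\cA$ is \textbf{cyclic} if at every vertex the in-degree and the out-degree of $F$ are both $0$ or both $1$. Then $F$ is a union of vertex-disjoint directed cycles, whose number we denote by $c(F)$. The expansion of the determinant over permutations reads
\begin{equation}\label{eq:cycles}
\det(I+E)=\sum_{F\text{ cyclic}}(-1)^{c(F)}\prod_{a\in F}(-E_a).
\end{equation}

\subsection{Removing small negative weights}

A \textbf{network} consists of a finite set $\cE$ of \textbf{links} with real weights $w_e$, and a finite set of \textbf{nodes}. Each node $i$ has a set $\partial i\subset\cE$ and a real function $\chi_i$ on the subsets of $\partial i$, with $\chi_i(\emptyset)=1$. The \textbf{value} of the network is
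$$Z=\sum_{F\subset\cE}\ \prod_{e\in F}w_e\prod_i\chi_i(F\cap\partial i).$$
The following change of basis is the high-temperature expansion of a spin system read backwards. It is an instance of a holographic transformation \cite{valiant}.

\begin{lema}\label{lem:pos}
For each pair $(e,i)$ with $e\in\partial i$, let $\lambda_{ei}>0$, and let $\xi_{ei},\xi'_{ei}$ be random spins with mean zero and $\tau_{ei}=\mathbb E[\xi_{ei}\xi'_{ei}]>0$. Assume that the pairs $(\xi_{ei},\xi'_{ei})$ are independent. Put
$$f_e=1+w_e\prod_{i:\,e\in\partial i}\frac{\xi_{ei}}{\tau_{ei}\lambda_{ei}},\qquad
f_i=\sum_{F\subset\partial i}\chi_i(F)\prod_{e\in F}\lambda_{ei}\xi'_{ei}.$$
Then $Z=\mathbb E\big[\prod_ef_e\prod_if_i\big]$. All these factors take values in $[\frac12,\frac32]$ provided that
\begin{align}
|w_e|&\le\frac12\prod_{i:\,e\in\partial i}\tau_{ei}\lambda_{ei}&&\text{for every link }e,\label{eq:link}\\
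\sum_{\emptyset\ne F\subset\partial i}|\chi_i(F)|\prod_{e\in F}\lambda_{ei}&\le\frac12&&\text{for every node }i.\label{eq:node}
\end{align}
\end{lema}
\begin{proof}
Expand the product. A term is indexed by the set $F$ of links at which the second summand of $f_e$ is taken, and by one set $F_i\subset\partial i$ for each node. Its expectation vanishes unless $F_i=F\cap\partial i$ for every $i$. In that case all the $\tau$'s and $\lambda$'s cancel, and we get the term of $Z$ indexed by $F$. The bounds follow from the triangle inequality.
\end{proof}

By Lemma \ref{lem:chol}, the weights in \eqref{eq:cycles} are exponentially small in $R$. It remains to compute the sign $(-1)^{c(F)}$ by a network which satisfies \eqref{eq:link} and \eqref{eq:node} and which fits into $G$.

\section{Planar graphs}

For each arc fix a shortest path in $G$ between its ends. Let $\cA_v$ be the set of arcs whose path contains $v$. In the plane the sign is local, by the argument behind the Kac--Ward formula \cite{KW}.

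\begin{lema}\label{lem:whitney}
If $G$ is planar, there are functions $\chi_v$ on the subsets of $\cA_v$, with values in $\{0,\pm1\}$ and $\chi_v(\emptyset)=1$, such that for $F\subset\cA$
$$\prod_v\chi_v(F\cap\cA_v)=\begin{cases}(-1)^{c(F)}&\text{if $F$ is cyclic},\\0&\text{otherwise}.\end{cases}$$
\end{lema}
\begin{proof}
Draw $G$ in the plane, and thicken its vertices to disjoint discs $D_v$ and its edges to disjoint strips. In each $D_v$ choose a short horizontal segment. Represent each arc $a=(u,v)$ by a smooth immersed curve which runs through the discs and strips of its path. The curve begins with the right half of the segment in $D_u$, ends with the left half of the segment in $D_v$, and otherwise avoids all the segments. Both halves are traversed from left to right. We let the curves run in separate lanes inside the strips, and put them in general position in the discs. Away from the segments they then have only finitely many intersections, all of them transversal double points. The tangent of the curve of $a$ makes an integer number $n_a$ of full turns.

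If $F$ is cyclic, its curves join into $c(F)$ smooth closed curves. By Whitney's theorem \cite{whitney}, the rotation number of a generic closed plane curve plus its number of double points is odd. Two different closed curves cross an even number of times. Hence
$$c(F)\equiv\sum_{a\in F}n_a+\sum_v\mathrm{cr}_v(F)\pmod2,$$
where $\mathrm{cr}_v(F)$ counts the crossings and self-crossings of the curves of $F$ in $D_v$, away from the segment. This number depends only on $F\cap\cA_v$.

Let $\chi_v$ be $0$ unless the in-degree and out-degree at $v$ are both $0$ or both $1$. In those cases let it be $(-1)^{\mathrm{cr}_v}$, multiplied by $(-1)^{n_a}$ if an arc $a$ starts at $v$.
\end{proof}

An arc may belong to about $r$ of the sets $\cA_v$, which is too many for \eqref{eq:link}. We group the vertices with the help of the following known result.

\begin{thm}[{\cite[Corollary 1.10]{bonamy}}]\label{thm:AN}
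There is an integer $c_0$ such that, for every planar graph and every $r\ge1$, the vertex set is covered by three families of sets of diameter at most $c_0r$, where different sets of the same family are at distance greater than $r$. Distances are measured in the whole graph.
\end{thm}

\begin{thm}\label{thm:planar}
Let $\gamma:\mathbb N\to\mathbb N$ satisfy $\log\gamma(k)/k\to0$. There are $q$ and $\beta$, depending only on $\gamma,\rho,\delta$, with the following property. If $G$ is a finite planar graph with $|\cB(v,k)|\le\gamma(k)$ for all $v$ and $k\ge1$, then every $(\rho,\delta)$-regular DPP on $G$ is a $(q,\beta)$-hidden Markov field on $G$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:chol}, with $R$ to be chosen. Shrinking the sets of Theorem \ref{thm:AN}, we get a partition of $V$ into cells of diameter at most $c_0r$ such that the path of each arc meets at most three cells.

Take the arcs as links, with $w_a=-E_a(S)$, and the cells as nodes, with
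$$\partial i=\bigcup_{v\in i}\cA_v,\qquad\chi_i(F)=\prod_{v\in i}\chi_v(F\cap\cA_v).$$
By \eqref{eq:cycles} and Lemma \ref{lem:whitney}, this network has value $\det(I+E(S))$. Both ends of an arc in $\partial i$ lie within distance $(c_0+1)r$ of any given vertex of $i$. So $|\partial i|\le m$, where $m=\gamma((c_0+1)r)^2$.

In Lemma \ref{lem:pos} let $\xi_{ai}=\xi'_{ai}$ be uniform spins, and let $\lambda_{ai}=1/(3m)$. Condition \eqref{eq:node} holds because $(1+\frac1{3m})^m-1\le e^{1/3}-1<\frac12$. Condition \eqref{eq:link} holds if
$$C_1\kappa^R\le\tfrac12(3m)^{-3}.$$
Since $\log m=o(R)$, we can fix $R=R(\gamma,\rho,\delta)$ for which this is true.

Thus $\det(I+E(S))$ is an average of products of factors in $[\frac12,\frac32]$. In particular it is positive. Locate $f_a$ and the spins $\xi_{ai}$ at the first vertex of $a$, the factor $f_i$ at any vertex of $i$, and $h_v$ at $v$. Then \eqref{eq:chol} becomes a local representation whose constant depends only on $\gamma,\rho,\delta$. Lemma \ref{lem:local} finishes the proof.
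\end{proof}

\section{Lattices of any dimension}

In dimension $d\ge3$, arcs that cross in a planar projection can be far apart, so the previous proof does not apply. We compute the sign scale by scale instead. At each scale we erase the small components of the configuration, record their signs, and pass what remains to a coarser lattice. Because of the erasing, an edge is created on the coarser lattice only where many edges of the finer one are present. This is what makes \eqref{eq:node} hold at all scales.

\subsection{Coarse-graining the sign}

Let $\Gamma$ be a finite multigraph without loops, with a direction on each edge. To an edge $e$ we attach two generators of an exterior algebra: $\theta_e^-$ at its tail and $\theta_e^+$ at its head. At each vertex fix an order of the generators in which those of the form $\theta^+$ come first.

A set $F$ of edges is \textbf{even} if every vertex meets an even number of its edges. Let $\Theta_v(F)$ be the ordered product of the generators at $v$ that belong to edges of $F$. For even $F$ these products commute, and we define $\varepsilon(F)=\pm1$ by
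$$\prod_v\Theta_v(F)=\varepsilon(F)\prod_{e\in F}\theta_e^-\theta_e^+.$$

Suppose that the vertices of $\Gamma$ are partitioned into blocks. Let $\Gamma'$ be a simple graph on the blocks, with its own directions and orders, in which two different blocks are adjacent whenever an edge of $\Gamma$ joins them. For any set $F$ of edges of $\Gamma$, let $\pi F$ be the set of edges of $\Gamma'$ whose two ends are joined by an odd number of edges of $F$. Let $F_Q$ be the set of edges of $F$ with at least one end in the block $Q$.

\begin{lema}\label{lem:sign}
\begin{enumerate}[(a)]
\item For even $F$, the sign $\varepsilon(F)$ is the product of the signs of its connected components. The sign of a directed cycle is $-1$.
\item There are functions $\omega_Q$ with values $\pm1$ and $\omega_Q(\emptyset)=1$ such that, for every even $F$, the set $\pi F$ is even and
$$\varepsilon(F)=\varepsilon(\pi F)\prod_Q\omega_Q(F_Q).$$
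\end{enumerate}
\end{lema}
\begin{proof}
(a) The first claim holds because monomials of even degree commute. For a directed cycle $e_1,\dots,e_k$ we have
$$\prod_v\Theta_v=(\theta^+_{e_k}\theta^-_{e_1})(\theta^+_{e_1}\theta^-_{e_2})\cdots(\theta^+_{e_{k-1}}\theta^-_{e_k}).$$
Moving the first generator past the other $2k-1$ gives the sign $-1$.

(b) An even number of edges of $F$ join a block to its complement, so $\pi F$ is even. For an edge $c$ of $\Gamma'$, let $F(c)$ be the set of edges of $F$ between its two ends. Let $\alpha_c^-$ and $\alpha_c^+$ be the products, in a fixed order, of the generators of $F(c)$ lying in the tail block and in the head block of $c$, respectively. Let $A_Q$ be the product of those $\alpha_c^\pm$ that lie in $Q$, in the order of the corresponding generators of $\Gamma'$. Then
$$\prod_{v\in Q}\Theta_v(F)=\pm A_Q\prod_{e\in F\text{ inside }Q}\theta_e^-\theta_e^+,\qquad
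\alpha_c^-\alpha_c^+=\pm\prod_{e\in F(c)}\theta_e^-\theta_e^+,$$
since in each equation both sides consist of the same generators. The first sign is determined by $F_Q$, and so is the second when $Q$ is the tail of $c$. Let $\omega_Q(F_Q)$ be the product of all these signs for the block $Q$.

The monomials $\alpha_c^\pm$ have odd degree if $c\in\pi F$, and even degree otherwise. The former anticommute just as the generators of $\Gamma'$ do, and the latter commute with everything. Therefore $\prod_QA_Q=\varepsilon(\pi F)\prod_c\alpha_c^-\alpha_c^+$. Combining the three identities proves the claim.
\end{proof}

Now let $G$ be the nearest-neighbor graph on $V=\{0,\dots,n-1\}^d$, and let $r$ and $\cA$ be as before. Put
$$\Delta=3^d,\qquad b=\Delta^2.$$
Let $J$ be the least positive integer with $rb^J\ge n$, and let $W=\{0,\dots,rb^J-1\}^d$. For $1\le j\le J$, partition $W$ into cubes of side $rb^j$, the \textbf{blocks of level $j$}. Let $\Gamma_j$ be the graph on these blocks in which two blocks are adjacent if their positions in the array of blocks differ by at most one in every coordinate. Direct its edges and order its vertices arbitrarily. Let $\Gamma_0$ have vertex set $W$ and edge set $\cA$. Lemma \ref{lem:sign} applies to each pair $\Gamma_{j-1},\Gamma_j$, and $\Gamma_J$ is a single vertex.

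The links of our network are the edges of all the $\Gamma_j$, $j\ge0$, and its nodes are the blocks. For a block $Q$ of level $j$, the set $\partial Q$ consists of outputs and inputs:
\begin{itemize}
\item the \textbf{outputs} are the edges of $\Gamma_j$ with tail $Q$;
\item if $j=1$, the \textbf{inputs} are the arcs with an end in $Q$;
\item if $j\ge2$, the \textbf{inputs} are the edges of $\Gamma_{j-1}$ with both ends in $Q^*$, the union of $Q$ and its neighbors in $\Gamma_j$.
\end{itemize}
A node has at most $\Delta-1$ outputs. An arc is an input of at most two nodes. Every other link is an output of one node and an input of at most $\Delta$ nodes.

\begin{lema}\label{lem:net}
There are functions $\chi_Q$ on the subsets of $\partial Q$, with values in $\{0,\pm1\}$ and $\chi_Q(\emptyset)=1$, such that the following hold.
\begin{enumerate}[(a)]
\item For each set $U$ of inputs of $Q$ there is at most one set $O$ of outputs with $\chi_Q(U\cup O)\ne0$. This set is empty if $U=\emptyset$. It is also empty if $Q$ has level at least $2$ and $|U|<b$.
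\item With $w_a=-E_a$ for arcs and $w_e=1$ for the other links, the network has value $\det(I+E)$.
\end{enumerate}
\end{lema}
\begin{proof}
Give $\varepsilon$ and $\omega_Q$ the value $1$ wherever they have not been defined.

Let $Q$ have level $1$. We put $\chi_Q(U\cup O)=\omega_Q(U)$ if $O$ is the set of outputs lying in $\pi U$, and if at every vertex of $Q$ the in-degree and out-degree of $U$ are both $0$ or both $1$. Otherwise we put $\chi_Q(U\cup O)=0$.

For a set $U$ of edges, call a connected component \emph{small} if it has fewer than $b$ edges, and let $U^\sharp$ be the union of the other components. Let $Q$ have level $j\ge2$. If $O$ is the set of outputs lying in $\pi(U^\sharp)$, we put
$$\chi_Q(U\cup O)=\omega_Q\big((U^\sharp)_Q\big)\prod_T\varepsilon(T),$$
where $T$ runs over the small components of $U$ whose first vertex lies in $Q$. Otherwise we put $\chi_Q(U\cup O)=0$. Part (a) is now clear.

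For (b), we first check that a node $Q$ of level $j\ge2$ sees enough. Let $F$ be any set of edges of $\Gamma_{j-1}$, let $U$ be the set of inputs of $Q$ in $F$, and let $e\in F_Q$. Every connected set of at most $b$ edges that contains $e$ lies in $Q^*$. So if the component of $e$ in $F$ is small, it is also its component in $U$. If it is not small, then neither is the component of $e$ in $U$. Thus $(U^\sharp)_Q=(F^\sharp)_Q$, and $U$ and $F$ have the same small components meeting $Q$.

Write a set of links as $F_0\cup\dots\cup F_J$, with $F_j$ in $\Gamma_j$. By the above, the product of all the $\chi_Q$ is non-zero exactly when
$$F_0\text{ is cyclic},\qquad F_1=\pi F_0,\qquad F_j=\pi(F_{j-1}^\sharp)\quad(2\le j\le J).$$
In that case all the $F_j$ are even. By Lemma \ref{lem:sign}, the product of $\chi_Q$ over the blocks of level $j$ is $\varepsilon(F_{j-1})/\varepsilon(F_j)$. Since $F_J=\emptyset$, the product over all blocks is $\varepsilon(F_0)=(-1)^{c(F_0)}$. Now (b) follows from \eqref{eq:cycles}.
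\end{proof}

\subsection{Fitting the network into the cube}

Nodes of high level are far apart, and bounded interactions cannot copy a spin without error. But Lemma \ref{lem:pos} needs only a correlation bounded away from zero. A two-dimensional Ising model at low temperature provides one, by the classical Peierls argument.

\begin{lema}\label{lem:ising}
Let $s\ge1$. Give a spin configuration on the grid $\{0,\dots,s\}^2$ probability proportional to $20^{-k}$, where $k$ is the number of edges whose ends disagree. Then the spins at $(0,0)$ and $(s,0)$ have mean zero and correlation at least $\frac12$.
\end{lema}
\begin{proof}
The means vanish by symmetry. If the two spins differ, an odd number of edges on the bottom side disagree. Every unit square has an even number of disagreeing edges. So some self-avoiding dual path enters through the bottom side, leaves through another side, and crosses only disagreeing edges.

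For a given path crossing $k$ edges this has probability at most $20^{-k}$, as one sees by flipping all spins on one side of it. The first edge crossed is among the $k$ leftmost or the $k$ rightmost bottom edges. (If the path leaves through the top, then $k>s$.) Hence the two spins differ with probability at most
$$\sum_{k\ge1}2k\,3^{k-1}20^{-k}=\frac{40}{289}<\frac14.\qedhere$$
\end{proof}

\begin{thm}\label{thm:cube}
For every $d\ge1$ there are $q$ and $\beta$, depending only on $d,\rho,\delta$, with the following property. If $G$ is the nearest-neighbor graph on a cube $\{0,\dots,n-1\}^d$, then every $(\rho,\delta)$-regular DPP on $G$ is a $(q,\beta)$-hidden Markov field on $G$.
\end{thm}
\begin{proof}
For $d\le2$ this follows from Theorem \ref{thm:planar}, so let $d\ge3$. We apply Lemma \ref{lem:chol}, with $R$ to be chosen in Step 2, and then apply Lemma \ref{lem:pos} to the network of Lemma \ref{lem:net}.

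\emph{Step 1: the spins.} Say that an integer has \emph{order} $j\ge1$ if it is congruent to $rb^{j-1}$ modulo $rb^j$. An integer has at most one order. For a block $Q$ of level $j$, let $p(Q)$ be the unique point of $Q$ all of whose coordinates have order $j$. Different blocks get different points.

Let $e$ be an edge of $\Gamma_j$, $j\ge1$, with tail $Q$, and let $e$ be an input of $Q'$. Go from $p(Q)$ to $p(Q')$ along $d$ straight segments, changing one coordinate at a time. On each segment erect a square of $\Z^d$ having it as a side and extending in the positive direction of another coordinate. Each square carries its own copy of the Ising model of Lemma \ref{lem:ising}, except that consecutive squares share the one spin at the common end of their segments. We call this system a \emph{wire}. Let $\xi_{eQ'}$ be its first spin, at $p(Q)$, and $\xi'_{eQ'}$ its last spin, at $p(Q')$. By spin-flip symmetry, the products of the two end spins of the individual segments are independent. So $\tau_{eQ'}\ge2^{-d}$.

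For every other pair $(e,Q)$ with $e\in\partial Q$, let $\xi_{eQ}=\xi'_{eQ}$ be one uniform spin. All these spins and wires are independent.

\emph{Step 2: positivity.} For numbers $\eta,\eta_1\in(0,1)$, put $\mu=2(2^d/\eta)^\Delta$ and
$$\lambda_{eQ}=\begin{cases}\mu&\text{if $e$ is an output of $Q$},\\
\eta&\text{if $e$ is an input of $Q$ and $Q$ has level at least $2$},\\
\eta_1&\text{if $e$ is an input of $Q$ and $Q$ has level $1$}.\end{cases}$$
A link that is not an arc satisfies \eqref{eq:link}, because its weight is $1$ and $\frac12\mu(2^{-d}\eta)^\Delta=1$.

A node of level at least $2$ has at most $m=(9b)^d$ inputs. By Lemma \ref{lem:net}(a), its sum in \eqref{eq:node} is at most
$$2^m\big(\eta+\eta^b\mu^{\Delta-1}\big).$$
Since $b=\Delta^2$, the term $\eta^b\mu^{\Delta-1}$ equals $\eta^\Delta$ times a constant depending on $d$. We fix $\eta=\eta(d)$ so small that \eqref{eq:node} holds. This also fixes $\mu=\mu(d)$.

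A node of level $1$ has at most $m_1=2(rb)^d(2r+1)^d$ inputs. Take $\eta_1=1/(4m_1\mu^\Delta)$. By Lemma \ref{lem:net}(a), its sum in \eqref{eq:node} is at most
$$\mu^\Delta\big((1+\eta_1)^{m_1}-1\big)\le2\mu^\Delta m_1\eta_1=\tfrac12.$$
Finally, the arcs satisfy \eqref{eq:link} if $C_1\kappa^R\le\eta_1^2/2$. As $1/\eta_1$ is a polynomial in $R$, we can fix $R=R(d,\rho,\delta)$ for which this holds.

By Lemma \ref{lem:pos}, $\det(I+E(S))$ is positive, and
\begin{equation}\label{eq:rep}
\Pr(\bY=S)\propto\sum_{\text{spins}}\ \prod_vh_v\prod_ef_e\prod_Qf_Q\prod(\text{Ising edge weights}).
\end{equation}
The Ising edge weights take the values $1$ and $\frac1{20}$.

\emph{Step 3: locality.} From now on all bounds depend only on $d,\rho,\delta$. Locate $h_v$ at $v$. For an arc $a$, locate $f_a$ and the spins $\xi_{aQ}$ at the first vertex of $a$. At $p(Q)$ locate $f_Q$, and also $f_e$ and $\xi_{eQ}$ for all outputs $e$ of $Q$. The spins of the wires already have locations, and each Ising weight is located at one end of its edge. Every factor in \eqref{eq:rep} now depends only on data within bounded distance in $\Z^d$.

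We claim that every point $x\in\Z^d$ lies on boundedly many wires. Consider a wire through $x$ from a block $Q$ of level $j$ to a block $Q'$ of level $j+1$. As $d\ge3$, some coordinate is constant on each of its squares, and that coordinate has order $j$ or $j+1$. Since $x$ has only $d$ coordinates, there are at most $2d$ possible values of $j$. Because $Q\subset(Q')^*$, the whole wire lies within $\ell^\infty$-distance $4rb^{j+1}$ of $p(Q')$. So for each $j$ there are at most $9^d$ possible blocks $Q'$, and at most $m$ wires end at each of them. This proves the claim. Consequently every point carries boundedly many spins and factors.

Some locations lie outside $V$. Since $rb^J\le rbn$, they all lie in $[0,2rbn)^d$. Let $\phi:\Z\to\{0,\dots,n-1\}$ have period $2n$, with $\phi(x)=x$ for $0\le x<n$ and $\phi(x)=2n-1-x$ for $n\le x<2n$. Applied to each coordinate, $\phi$ fixes $V$, does not increase distances, and is at most $(2rb)^d$-to-one on $[0,2rbn)^d$. Move every spin and every factor to the image of its location, keeping distinct spins distinct. Then \eqref{eq:rep} is a local representation on $G$ with a bounded constant, and Lemma \ref{lem:local} applies.
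\end{proof}

In terms of conditional independence, the two theorems give the following.

\begin{cor}\label{cor:ci}
Under the assumptions of Theorem \ref{thm:planar} or Theorem \ref{thm:cube}, there is one family of variables $H_v\in\{1,\dots,q\}$ such that
$$\bY_A\perp\bY_B\mid(\bY_C,H_C)$$
for all disjoint $A,B,C$ such that $C$ separates $A$ and $B$ in $G$. In particular, the law of $(\bY_A,\bY_B)$ is a mixture of at most $(2q)^{|C|}$ product laws, however large $A$ and $B$ are.
\end{cor}

\section{The role of the spectral bound}

For a class of graphs that includes all finite subgraphs of $\Z^2$, Theorem \ref{thm:planar} has a converse.

\begin{prop}\label{prop:char}
Fix integers $D,\rho\ge1$. Consider a family of pairs $(G,L)$, where $G$ is a finite planar graph with $|\cB(v,k)|\le Dk^2$ for all $v$ and $k\ge1$, and $L\succ0$ has range $\rho$ on $G$. Let $\bY$ denote the $L$-ensemble. The following are equivalent, with constants uniform over the family:
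\begin{enumerate}[(a)]
\item there are $q,\beta$ such that $\bY$ is a $(q,\beta)$-hidden Markov field on $G$;
\item there is $t$ such that $t^{-1}\le\Pr(\bY=S\cup\{v\})/\Pr(\bY=S)\le t$ for all $S$ and $v\notin S$;
\item there is $\delta>0$ such that $\delta I\preceq L\preceq\delta^{-1}I$.
\end{enumerate}
\end{prop}
\begin{proof}
Theorem \ref{thm:planar} shows that (c) implies (a). Changing $Y_v$ affects at most $D$ factors in \eqref{eq:mrf}, so (a) implies (b) with $t=\beta^{2D}$.

Assume (b). Taking $S=\emptyset$ and $S=V\setminus\{v\}$ gives $L_{vv}\le t$ and $(L^{-1})_{vv}\le t$. Hence $|L_{uv}|\le t$ and $\|L\|\le tD\rho^2$.

For the lower bound we use the standard logarithmic cut-off. Let $\lambda$ be the least eigenvalue of $L$, and $x$ an eigenvector with $\max_u|x_u|=x_o=1$. Write $|u|=\dist(o,u)$. For an integer $k\ge1$ put
$$\varphi_u=\max\Big\{0,\,1-\frac{\log(1+|u|)}{\log(1+k)}\Big\},\qquad y_u=\varphi_ux_u.$$
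The Cauchy--Schwarz inequality gives $1=y_o^2\le(L^{-1})_{oo}\,y^TLy$. Using $Lx=\lambda x$, we get
\begin{equation}\label{eq:ims}
\frac1t\le y^TLy=\lambda\|y\|^2-\frac12\sum_{u,v}L_{uv}x_ux_v(\varphi_u-\varphi_v)^2.
\end{equation}
Here $\|y\|^2\le Dk^2$. A pair with $|u|\le|v|$ contributes to the sum only if $|u|<k$ and $\dist(u,v)\le\rho$, and then
$$|\varphi_u-\varphi_v|\le\frac{\rho}{(1+|u|)\log(1+k)}.$$
Splitting into dyadic shells gives $\sum_{|u|<k}(1+|u|)^{-2}\le4D(1+\log_2(1+k))$. So the last term in \eqref{eq:ims} has absolute value at most
$$\frac{4tD^2\rho^4\,(1+\log_2(1+k))}{\log^2(1+k)}.$$
Choose $k=k(t,D,\rho)$ so that this is at most $1/(2t)$. Then $\lambda\ge1/(2tDk^2)$, which proves (c).
\end{proof}

One could still hope that the number of states stays bounded without a spectral bound, if the interactions are allowed to degenerate. This fails already when $G_L$ is a triangulated strip.

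\begin{prop}\label{prop:lower}
For every $q$ there is a pentadiagonal matrix $L\succ0$ whose $L$-ensemble does not have $q$ hidden states on $G_L$.
\end{prop}
\begin{proof}
Let $m=4q^2$, $n>2^m$, $\alpha=\pi/n$ and $V=\{1,\dots,2n\}$. For $\epsilon>0$ define $L$ by
$$x^TLx=\sum_{k=1}^{2n-2}(x_k-2\cos\alpha\,x_{k+1}+x_{k+2})^2+\epsilon\|x\|^2.$$
The null space of the first sum is spanned by $(\cos k\alpha)_k$ and $(\sin k\alpha)_k$, which are orthogonal and have squared norm $n$. As $\epsilon\to0$, the matrix $\epsilon L^{-1}$ tends to the orthogonal projection onto this space. That is, $n\epsilon(L^{-1})_{uv}\to\cos((u-v)\alpha)$. By Jacobi's identity for complementary minors, for $1\le i,j\le n$,
$$P_{ij}:=n^2\epsilon^2\,\frac{\Pr(\bY=V\setminus\{i,n+j\})}{\Pr(\bY=V)}=\det\big(n\epsilon L^{-1}\big)_{\{i,n+j\}}\longrightarrow\sin^2((i-j)\alpha).$$
Put $c=\frac12\sin^2\alpha$. Fix $\epsilon$ so small that $c\le P_{ij}\le2$ for $i\ne j$, and $P_{jj}<c^2/(2m^2)$ for all $j$.

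Suppose that $\bY$ has $q$ hidden states on $G_L$. The set $\{n,n+1\}$ separates the vertices to its left from those to its right. So $\bY_{\{1,\dots,n\}}$ and $\bY_{\{n+1,\dots,2n\}}$ are independent given $(X_n,X_{n+1})$, which takes at most $m$ values. Hence $P_{ij}=\sum_ka_k(i)b_k(j)$, with at most $m$ terms and $a_k,b_k\ge0$. Dropping zero terms and rescaling, we may assume $\max_jb_k(j)=1$, and therefore $a_k\le2$.

Since $n>2^m$, the set $\{k:a_k(i)\ge c/m\}$ is the same for two indices $i\ne j$. As $P_{ij}\ge c$, some $k$ has $a_k(i)b_k(j)\ge c/m$. Then $b_k(j)\ge c/(2m)$ and $a_k(i)\ge c/m$, so also $a_k(j)\ge c/m$. This gives $P_{jj}\ge c^2/(2m^2)$, a contradiction.
\end{proof}

\noindent\emph{Remark.} The last paragraph is a perturbed form of the known logarithmic lower bound on the non-negative rank of a matrix that vanishes exactly on its diagonal (see \cite{BL}).

\section{Comparison to other representations}

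The conditional independencies that \cite{tadic} and \cite{SR} read off an undirected graph hold on every graph, but only for one configuration of the separator. Corollary \ref{cor:ci} covers all configurations, at the price of hidden variables and of assumptions on the graph and the spectrum. Kulesza and Taskar \cite{KT} compare DPPs with Markov random fields that have no hidden variables.

Exact positive representations were known for special processes. Planar spanning trees correspond to perfect matchings \cite{KPW}, and Broman \cite{broman} wrote stationary DPPs on $\Z$ with a tridiagonal marginal kernel as two-block factors of independent variables. Our theorems need no such combinatorial structure and no condition on the signs of the entries.

Zhang, Holtzen and Van den Broeck \cite{ZHV} showed that some DPPs have no sum-product network of polynomial size, and proposed looking for subclasses that have small circuits. Theorem \ref{thm:cube} with $d=1$ gives one. A $(\rho,\delta)$-regular DPP on a path is an inhomogeneous hidden Markov chain with boundedly many states, and so has such a network of linear size.

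It is known in physics that fermionic signs can be made local, in two dimensions \cite{KSVC} and, with auxiliary gauge variables, in general \cite{ball}. Those constructions do not give positive weights. The proof of Theorem \ref{thm:cube} borrows three further ideas from that literature: the coarse-graining of even subgraphs \cite{AV}, the removal of small clusters scale by scale \cite{BH}, and the placement of a hierarchical network in a lattice with bounded congestion \cite{BKE}. Here they serve to make all the weights positive.

\section{Final remarks}

The number of states given by our proofs is very large, so the theorems describe the structure of the process and do not give a practical parametrization. We do not know the true order of growth of $q$ as $\delta\to0$.

The hidden fields that we construct need not be translation invariant, even when the kernel is. For $d\ge3$ they use the whole cube, even when $G_L$ is a proper subgraph of it. It remains open whether every regular DPP on an arbitrary graph of bounded degree has boundedly many hidden states on that graph.

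\begin{thebibliography}{99}

\bibitem{AV} M. Aguado and G. Vidal, \emph{Entanglement renormalization and topological order}, Phys. Rev. Lett. 100 (2008), 070404.

\bibitem{ball} R. C. Ball, \emph{Fermions without fermion fields}, Phys. Rev. Lett. 95 (2005), 176407.

\bibitem{BKE} T. Barthel, M. Kliesch and J. Eisert, \emph{Real-space renormalization yields finite correlations}, Phys. Rev. Lett. 105 (2010), 010502.

\bibitem{BL} L. B. Beasley and T. J. Laffey, \emph{Real rank versus nonnegative rank}, Linear Algebra Appl. 431 (2009), 2330--2335.

\bibitem{bonamy} M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot and A. Scott, \emph{Asymptotic dimension of minor-closed families and Assouad--Nagata dimension of surfaces}, J. Eur. Math. Soc. 26 (2024); numbering as in arXiv:2012.02435.

\bibitem{BH} S. Bravyi and J. Haah, \emph{Quantum self-correction in the 3D cubic code model}, Phys. Rev. Lett. 111 (2013), 200501.

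\bibitem{broman} E. I. Broman, \emph{One-dependent trigonometric determinantal processes are two-block-factors}, Ann. Probab. 33 (2005), 601--609.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp. 43 (1984), 491--499.

\bibitem{KW} M. Kac and J. C. Ward, \emph{A combinatorial solution of the two-dimensional Ising model}, Phys. Rev. 88 (1952), 1332--1337.

\bibitem{KPW} R. Kenyon, J. Propp and D. Wilson, \emph{Trees and matchings}, Electron. J. Combin. 7 (2000), R25.

\bibitem{KY} L. Yu. Kolotilina and A. Yu. Yeremin, \emph{Factorized sparse approximate inverse preconditionings I. Theory}, SIAM J. Matrix Anal. Appl. 14 (1993), 45--58.

\bibitem{KSVC} C. V. Kraus, N. Schuch, F. Verstraete and J. I. Cirac, \emph{Fermionic projected entangled pair states}, Phys. Rev. A 81 (2010), 052338.

\bibitem{KT} A. Kulesza and B. Taskar, \emph{Determinantal point processes for machine learning}, Found. Trends Mach. Learn. 5 (2012), 123--286.

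\bibitem{lauritzen} S. L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

\bibitem{SR} K. Sadeghi and A. Rinaldo, \emph{Markov properties of discrete determinantal point processes}, AISTATS 2019; arXiv:1810.02294.

\bibitem{tadic} T. Tadi\'c, \emph{Graphical structure of conditional independencies in determinantal point processes}, arXiv:1406.5577 (2014).

\bibitem{valiant} L. G. Valiant, \emph{Holographic algorithms}, SIAM J. Comput. 37 (2008), 1565--1594.

\bibitem{vecchia} A. V. Vecchia, \emph{Estimation and model identification for continuous spatial processes}, J. Roy. Statist. Soc. Ser. B 50 (1988), 297--312.

\bibitem{whitney} H. Whitney, \emph{On regular closed curves in the plane}, Compositio Math. 4 (1937), 276--284.

\bibitem{ZHV} H. Zhang, S. Holtzen and G. Van den Broeck, \emph{On the relationship between probabilistic circuits and determinantal point processes}, UAI 2020; arXiv:2006.15233.

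\end{thebibliography}
\end{document}
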